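# Greedy Correction Reconstruction: Sharp Token Budgets for Every Spectral Envelope

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse on-policy distillation can select token corrections by greedy pivoted Cholesky and reweight them to reconstruct their mean. The spectral guarantee for this procedure can exceed the true worst-case error by a superpolynomial factor. We determine the worst case under every upper envelope on the eigenvalues. If $r$ values of the envelope exceed a target level $s$, then reaching that level within a factor of two takes $r+\Theta(\kappa)+O(1)$ tokens, where $\kappa$ is an explicit function of the envelope. All constants are absolute, and the lower bounds hold for the mean error at every response length. With no slack in the level, the budget is $\Theta(h+\kappa)$, where $h$ is defined by harmonic means. For decay $j^{-p}$ with large $p$, the known constant $e^p$ improves to the optimal $\exp(\Theta(\sqrt{p\ln p}))$.

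## 1 Introduction

Correction Reconstruction Distillation (CoRD; Anonymous, 2026) represents a response by correction vectors $F=[c_1,\dots,c_T]$, with kernel $K=F^\top F$ and mean $\mu=F\mathbf 1_T/T$. It repeatedly selects the correction farthest from the current span, with ties going to the smallest index. Let $P_m$ project onto the span after $m$ selections, and write

$$
\mathcal E_m=\|\mu-P_m\mu\|_2^2,\qquad \delta_m=\max_t\|(I-P_m)c_t\|_2^2,\qquad N_m=T-m.
$$

The main theorem of that paper states that $\mathcal E_m\le (N_m/T)^2\mathcal Q_m(K)$ before rank exhaustion, where

$$
\mathcal Q_m(K)=\min_{0\le k<n\le m+1}\left[\frac{\prod_{j\le n}\lambda_j(K)}{N_m\prod_{i=0}^{k-1}L_i}\right]^{1/(n-k)},\qquad L_i=\frac{\sum_{j>i}\lambda_j(K)}{T-i}. \tag{1}
$$

The bound is shown there to be attained for two tokens and for one special family of spectra. This leaves open how many tokens a general spectrum requires.

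Suppose $r$ eigenvalues exceed a target level. A diagonal kernel then needs $r$ selections to bring $\delta_m$ to that level, so the quantity to determine is the *oversampling* beyond $r$. Knowing the total budget within a constant factor is too coarse, because for a decaying spectrum such a factor can change the error by orders of magnitude.

This paper makes three contributions.

- **An oversampling bound for every envelope.** An explicit index $\kappa$ controls the extra tokens, with no regularity assumption and no dependence on $T$ (Theorem 1(i)).
- **A matching lower bound for every envelope.** Explicit families need a constant fraction of $\kappa$ extra tokens to reconstruct the mean (Theorem 1(ii)).
- **Sharp consequences.** We find the order of the budget at an exact error level (Theorem 2). We also find the worst-case error under polynomial and stretched-exponential decay (Corollary 3).

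## 2 Related Work

**Greedy pivoting and determinants.** The classical estimate is $\delta_m\le4^m\lambda_{m+1}(K)$, and exponential growth occurs for the matrices of Kahan (1966); see also Harbrecht et al. (2012). Binev et al. (2011) encode a greedy run by a triangular matrix. DeVore et al. (2013) apply Hadamard's inequality to windows of consecutive pivots, a device that goes back to Wilkinson (1961). Gilles (2026) bounds $\delta_m$ by the geometric mean of the first $m+1$ eigenvalues, which gives the constant $e^p$ under polynomial decay. These results and (1) are the closest to ours. We use the same triangular windows, but first apply a diagonal similarity adapted to the pivots. Our examples use Kahan's way of enforcing a pivot order, with entries redesigned to respect a whole spectral envelope.

**Other selection rules.** Spectral guarantees are known for volume sampling (Belhadji et al., 2020) and random pivoting (Divan & Gilles, 2026; Epperly, 2026). Those results change the selector, whereas we keep the CoRD rule. Harmonic means appear in skeleton approximation (de Hoog & Hegland, 2023) and in the two-token result of the CoRD paper. Our count of pivots near the target follows the halving argument of Khachiyan (1996).

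## 3 Preliminary Study

How loose can (1) be? Let $r$ be large and $T\ge4r$, and consider the spectrum

$$
\lambda_1=T,\qquad \lambda_2=\dots=\lambda_r=1,\qquad \lambda_{r+1}=\dots=\lambda_T=\theta:=\exp(-r^{2/3}). \tag{2}
$$

**The existing certificate stalls.** Here $L_0\le3/2$, and $L_i\le1/2$ for $i\ge1$. The bracket in (1) is therefore at least $2^k\theta^{(n-r)_+}/3$, and it is at least one when $n=1$. A candidate can be at most $1/2$ only if $n\ge2$ and $2^n\theta^{(n-r)_+}\le3$. Hence $\mathcal Q_m(K)>1/2$ whenever $m+1<r+r^{1/3}/2$. The geometric-mean bound and the classical bound also exceed $1/2$ in this range.

**The algorithm does not stall.** Section 5 shows that every kernel with spectrum (2) satisfies

$$
\mathcal E_m\le2(N_m/T)^2\exp(-r^{1/3})
$$

after $r+O(1)$ selections. Keeping the pivots far above the small eigenvalues requires strong correlations, and the greedy rule permits these only where the pivots decrease. The index below measures how much decrease the spectrum allows.

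## 4 Method

### 4.1 Spectral envelopes

An *envelope* is a nonincreasing sequence $\lambda_1\ge\lambda_2\ge\cdots\ge0$ tending to zero. A family *obeys* it if $\lambda_j(K)\le\lambda_j$ for all $j\le T$. Every family obeys its own spectrum padded with zeros.

We work in exact arithmetic, with $\mathcal E_m=\delta_m=0$ after rank exhaustion. The ambient dimension is unrestricted. Every positive semidefinite matrix is then a kernel of output-head corrections (Anonymous, 2026, Eq. (77)).

### 4.2 The oversampling index

Fix a level $0<s<\lambda_1$ and let $r=\#\{j:\lambda_j>s\}$. Write $\ln^+u=\max\{0,\ln u\}$. For $j,k\ge1$, define

$$
y_j=1+\ln^+\frac{\lambda_j}{s},\qquad Y_j=\min\{j,y_j\},\qquad z_k=\ln\frac{s}{\lambda_{r+k}}\in[0,\infty].
$$

Thus $y_j$ measures height above the level and $z_k$ measures depth below it. Let $\log^*u$ be the number of applications of $\ln$ needed to bring $u$ to at most one, with $\log^*\infty=\infty$. Set

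$$
\Gamma(k)=\frac1k\sum_{j=k}^{r}\ln\left(1+\sqrt{\frac{kY_j}{j}}\right),\qquad
\Lambda(k)=\sum_{j=1}^{r}\bigl(\log^*Y_j-\log^*z_k-3\bigr)_+ .
$$

The *oversampling index* is

$$
\kappa=\max\{k\ge1:\ z_k<\Gamma(k)\ \text{ or }\ k\le\Lambda(k)\}, \tag{3}
$$

with $\kappa=0$ if the set is empty. Both $\Gamma$ and $\Lambda$ are nonincreasing, $z_k$ is nondecreasing, and $\Gamma(k)=0$ for $k>r$. The set in (3) is therefore a finite initial segment.

The two conditions describe two ways of delaying the algorithm. In the first, many large eigenvalues jointly support $k$ extra pivots. In the second, a group of very large eigenvalues supports several successive groups of extra pivots.

### 4.3 Worst-case compressibility

**Theorem 1 (Sharp spectral compression).** *There is an absolute constant $C$ such that the following holds for every envelope, every $0<s<\lambda_1$, and all integers $0\le m<T$.*

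*(i) If $m\ge r+C(\kappa+1)$, then every family of $T$ corrections obeying the envelope satisfies $\delta_m\le2s$ and*

$$
\mathcal E_m\le\left(\frac{N_m}{T}\right)^2\min\left\{2s,\frac{\lambda_1}{N_m}\right\}.
$$

*(ii) If $m<r+\lfloor2^{-18}\kappa\rfloor$, then some family of $T$ corrections obeying the envelope satisfies*

$$
\mathcal E_m=\left(\frac{N_m}{T}\right)^2\min\left\{\frac s2,\frac{\lambda_1}{N_m}\right\}.
$$

*Proof sketch.* A diagonal similarity damps the entries of the triangular factor that lie far from its diagonal. This bounds the last pivot in terms of the small eigenvalues and the relative decreases of earlier pivots. Failure of the second condition in (3) at $k=\kappa+1$ controls the first $O(k)$ pivots. Failure of the first controls all later scales through a contracting recursion. For the converse, we realize each condition by explicit triangular matrices. Appendices A.3 and A.4 contain the proofs. □

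The factor two can be removed if the whole budget is measured up to a constant. Let $h$ be the number of $n\ge1$ for which the harmonic mean of $\lambda_1,\dots,\lambda_n$ exceeds $s$. A harmonic mean with a zero term is zero.

**Theorem 2 (Budget at an exact level).** *There is an absolute constant $C$ such that $\mathcal E_m\le(N_m/T)^2s$ for every family obeying the envelope whenever $m\ge C(h+\kappa)$. For every $0\le m<(h+\kappa)/7$, this inequality fails for some such family with $T=m+1$.*

## 5 Consequences

**A spectral gap.** For (2), take $s=\exp(-r^{1/3})$. Then $Y_j\le1+r^{1/3}$ and $z_k\ge r^{2/3}-r^{1/3}$. For large $r$ this gives

$$
\Lambda(k)=0,\qquad \Gamma(k)\le2\sqrt{r(1+r^{1/3})/k},
$$

so $\kappa\le4$. Theorem 1(i) now gives the claim in Section 3.

**Regular decay.** Polynomial and stretched-exponential envelopes can be treated together.

**Corollary 3 (Optimal error under regular decay).** *Let $\lambda_j=\exp(-\beta\int_1^j t^{\alpha-1}dt)$, where $0\le\alpha<1$ and $\beta>0$. Suppose $L=\beta m^\alpha$ exceeds a sufficiently large absolute constant and $L\le m$. For every $T>m$, the supremum over families obeying this envelope is*

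$$
\sup\mathcal E_m=\left(\frac{N_m}{T}\right)^2\min\left\{\frac1{N_m},\ \lambda_m\exp\left(\Theta\bigl(\sqrt{L\ln L}\bigr)\right)\right\},
$$

*with absolute implied constants.*

For $\lambda_j=j^{-p}$ we have $L=p$. The constant $e^p$ in Corollary 6 of the CoRD paper and Corollary 2.5 of Gilles (2026) thus becomes $\exp(\Theta(\sqrt{p\ln p}))$.

For fixed $0<\alpha<1$ and $\beta$, the geometric-mean bound gives only $\lambda_m^{1/(1+\alpha)+o(1)}$. Corollary 3 gives $\lambda_m^{1-o(1)}$ and determines the order of the correction in the exponent.

## 6 Conclusion

The index (3) determines the worst-case oversampling of greedy correction reconstruction under every spectral envelope, up to absolute constants and a factor of two in the level. The constants are large and have not been optimized. On a small instance (1) may be numerically better, and the two bounds can be combined by taking their minimum. Our lower bounds use spectra dominated by the envelope. They leave open the exact worst case when every eigenvalue is prescribed with equality.

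## A Proofs

### A.1 Setup and conventions

Except in Appendix A.6, we rescale so that $s=1$. The *pivots* are $p_i=\delta_{i-1}$ for $i\ge1$. They are nonincreasing, and $p_1\le\lambda_1$. Put

$$
x_i=1+\ln^+p_i,\qquad X_i=\min\{i,x_i\},\qquad \phi(u)=\ln(1+\sqrt u).
$$

The sequences $X_i/i$ and $Y_i/i$ are nonincreasing. The function $\phi$ is increasing and subadditive, and it satisfies

$$
\frac{\sqrt u}{1+\sqrt u}\le\phi(u)\le\sqrt u,\qquad \phi(au)\le\sqrt a\,\phi(u)\quad(a\ge1). \tag{4}
$$

Only the $N_m$ unselected corrections contribute to $(I-P_m)\mu$. As in Lemma 2 of the CoRD paper, the triangle inequality and the operator norm give

$$
\mathcal E_m\le(N_m/T)^2\min\{\delta_m,\lambda_1/N_m\}. \tag{5}
$$

A *window* is a run of $n$ consecutive positive pivots, relabelled $p_1,\dots,p_n$. Project its selected columns orthogonally to all earlier selections, and let $R$ be their $n\times n$ upper triangular Gram–Schmidt factor. Projection and column deletion cannot increase singular values. Together with the greedy rule, this gives

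$$
\sigma_j(R)^2\le\lambda_j,\qquad R_{tt}^2=p_t,\qquad \sum_{j=i}^tR_{jt}^2\le p_i\quad(i\le t). \tag{6}
$$

Write $\gamma_t=1-p_{t+1}/p_t$. Then $0\le\gamma_t\le\min\{1,\ln(p_t/p_{t+1})\}$.

### A.2 Spectral and determinant inequalities

**Lemma 4 (Damped determinant inequality).** *For a window of length $n$, an integer $1\le\ell<n$, and numbers $v_1\ge\dots\ge v_n>0$,*

$$
\ln p_n\le\ln\lambda_{n-\ell+1}+1+\ln\frac{v_1}{v_n}+\sum_{t<n}\frac{\gamma_t}{v_t}+\frac1\ell\sum_{t\le n}\ln(1+v_t). \tag{7}
$$

*In the original indexing, for all integers $i,\rho\ge1$,*

$$
x_{i+2\rho}\le y_{\rho+1}+1+2\ln\min\{2\rho,x_i\}. \tag{8}
$$

*Proof.* Take weights $0<w_1\le\dots\le w_n$ and put $g_t=w_t^{-1}\sum_{j<t}w_j\gamma_j$. By (6),

$$
\sum_{j=i}^{t-1}R_{jt}^2\le p_i-p_t=\sum_{j=i}^{t-1}p_j\gamma_j .
$$

Since $w_j/p_j$ is positive and nondecreasing, summation by parts gives $\sum_{j<t}(w_j/p_j)R_{jt}^2\le w_tg_t$. Hence column $t$ of the unit triangular matrix

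$$
\operatorname{diag}\bigl(\sqrt{w_j/p_j}\bigr)\,R\,\operatorname{diag}\bigl(w_t^{-1/2}\bigr)
$$

has squared norm in $[1,1+g_t]$. Normalize its columns to obtain $U$. Then

$$
(\det U)^2\ge\prod_t(1+g_t)^{-1},\qquad \|U\|_F^2=n,\qquad \sigma_j(R)^2\ge\frac{p_nw_1}{w_n}\sigma_j(U)^2 .
$$

By the arithmetic–geometric mean inequality, the $n-\ell$ largest squared singular values of $U$ have product at most $(n/(n-\ell))^{n-\ell}\le e^\ell$. The other $\ell$ therefore have product at least $e^{-\ell}\prod_t(1+g_t)^{-1}$. Comparing with (6),

$$
\ln p_n\le\ln\lambda_{n-\ell+1}+1+\ln\frac{w_n}{w_1}+\frac1\ell\sum_t\ln(1+g_t). \tag{9}
$$

For (7), choose $w_{t+1}/w_t=(v_t+\gamma_t)/v_{t+1}\ge1$. We have $g_1=0$ and $g_{t+1}=(w_t/w_{t+1})(g_t+\gamma_t)$, so $g_t\le v_t$ by induction. Also $w_n/w_1=(v_1/v_n)\prod_{t<n}(1+\gamma_t/v_t)$. Substituting in (9) proves (7).

Inequality (8) is trivial if $p_{i+2\rho}<1$. Otherwise apply (9) to $p_i,\dots,p_{i+2\rho-1}$ with $\ell=\rho$ and constant weights. In this window $1+g_t\le\min\{2\rho,x_i\}$, which gives (8). □

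**Lemma 5 (Pivots near the target).** *Let $D=\sum_{j\le r}(1-1/\lambda_j)$, so that $0<D<r$. If a window of length $n$ has all pivots at most $1+u$, then for $0<a\le1$,*

$$
\sum_{t\le n}\ln p_t\le anu+\frac D{4a}-(1-a)\sum_{j\le n}(1-\lambda_j)_+ . \tag{10}
$$

*For $v>0$, at most $2vD/\ln^2(1+v)$ pivots lie in $(1+v,1+2v]$.*

*Proof.* For $\nu>0$,

$$
\ln\nu\le a(\nu-1)+\frac{(1-1/\nu)_+}{4a}-(1-a)(1-\nu)_+ .
$$

For $\nu\le1$ this is $\ln\nu\le\nu-1$. For $\nu\ge1$ it follows from $\ln\nu\le\sqrt{(\nu-1)(1-1/\nu)}$.

Sum this inequality over $\nu=\sigma_j(R)^2$. These numbers have product $\prod_tp_t$ and sum at most $n(1+u)$. The last two terms are nondecreasing in $\nu$, so there we may replace $\nu$ by $\lambda_j$. This proves (10). For the count, take $u=2v$ and $a=\ln(1+v)/(4v)$. □

### A.3 Proof of the upper bound

*Proof of Theorem 1(i).* Put $k=\kappa+1$ and $z=z_k$. If $z=\infty$, the rank is less than $r+k$ and the claim is immediate. Otherwise,

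$$
\Gamma(k)\le z,\qquad \Lambda(k)<k,\qquad \lambda_{r+k}=e^{-z}.
$$

Set $A=1280^2$ and $\ell=Ak$.

**Step 1: the initial pivots.** We show that

$$
X_\ell\le Ae^{2z}. \tag{11}
$$

If $2k\le r$, the terms $k\le j\le2k$ of $\Gamma(k)$ give $z\ge\phi(Y_{2k}/2)$. If $2k>r$, then $Y_{2k}=1$. In both cases $Y_{2k}\le2e^{2z}$. Inequality (11) is trivial when $k\le e^{2z}$, so we may assume $y_{2k}\le2e^{2z}$.

Define $u_0=2e^{2z}$, $u_{l+1}=e^{u_l}$, and $\rho_l=\#\{j:y_j>u_l\}$. Then $\rho_l<2k$ and $\rho_l\le r$. Let $J$ be the first index with $\rho_J\le3u_{J+1}$.

If $\rho_l\ge1$ and $\min\{2\rho_l,x_i\}\le6u_{l+1}$, then (8) gives

$$
x_{i+2\rho_l}\le3u_l+1+2\ln6\le6u_l.
$$

Apply this for $l=J,J-1,\dots,0$, starting from $i=1$. If $\rho_J=0$, replace the first application by $x_1\le y_1\le u_J$. We obtain $x_i\le12e^{2z}$ for all $i\ge1+2\sum_{l\le J}\rho_l$.

For $l<J$ we have $\rho_l>3u_{l+1}$, so at least half of the indices $j\le\rho_l$ satisfy $Y_j>u_l$. Moreover $\log^*u_l\ge l+1+\log^*z$. A given $j$ therefore satisfies $Y_j>u_l$ for at most $(\log^*Y_j-\log^*z)_+$ values of $l$. It follows that

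$$
\sum_{l\le J}\rho_l\le2k+2\bigl(6k+\Lambda(k)\bigr)\le16k.
$$

Since $\ell\ge33k$, this proves (11).

**Step 2: a contraction across scales.** Let $M=r+6\ell-1$ and $n_b=4^b\ell$. Let $B\ge1$ be the largest index with $n_B\le M$. Define

$$
a_b=4^b\phi(X_{n_b}/4^b),\qquad d_b=4^b\phi(Y_{n_b}/4^b),\qquad S=\sum_{b=1}^Ba_b .
$$

If $n_b\le r$, monotonicity of $Y_j/j$ and (4) give

$$
d_b\le\frac{2\sqrt A}{\ell}\sum_{n_b/2<j\le n_b}\phi(kY_j/j).
$$

These ranges of $j$ are disjoint and lie in $[k,r]$. If $B\ge2$, then $n_{B-1}\le n_B-6\ell\le r$. If $B=1$ and $n_0>r$, then $d_0=\ln2$. In every case,

$$
\sum_{b=0}^{B-1}d_b\le\frac{2z}{\sqrt A}+1. \tag{12}
$$

Taking $i=\rho=n$ in (8) gives $x_{4n}\le4y_n+2\ln X_n$, and hence $X_{4n}\le4Y_n+2\ln X_n$. By subadditivity and (4),

$$
a_{b+1}\le4d_b+2^b\sqrt{8\ln X_{n_b}}. \tag{13}
$$

Also by (4), $a_b\ge2^b\phi(X_{n_b})\ge2^{b-1}\ln X_{n_b}$ and $d_b\ge2^b\ln2$. Using $\sqrt{8t}\le t/4+8$ in (13), we get

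$$
a_{b+1}\le\tfrac12a_b+16d_b .
$$

Sum this over $1\le b<B$, and bound $a_1$ by (11) and (13). With (12), the result is

$$
S\le\frac{64z}{\sqrt A}+32+2\sqrt{16z+8\ln A}. \tag{14}
$$

**Step 3: damping.** If $p_M<1$, the bound on $\delta_m$ already follows. Assume $p_M\ge1$ and apply (7) to the window $p_{4\ell},\dots,p_M$. Its length is $r+2\ell$, so the eigenvalue in (7) is at most $e^{-z}$.

For original indices $n_b\le t<n_{b+1}$, choose

$$
v_t=\xi_b+\sqrt{\xi_b},\qquad \xi_b=X_{n_b}/4^b .
$$

These weights are nonincreasing. The part of the window at scale $b$ has at most $3n_b$ indices, and its values $\gamma_t$ with $t<M$ sum to at most $\min\{3n_b,x_{n_b}\}\le3X_{n_b}$.

By (4), this scale contributes at most $3a_b$ to $\sum\gamma_t/v_t$. Since $\ln(1+v_t)\le2\phi(\xi_b)$, it contributes at most $6a_b$ to $\ell^{-1}\sum\ln(1+v_t)$. The remaining term satisfies

$$
\ln(v_{4\ell}/v_M)\le2\phi(\xi_1)+B\ln2\le(a_1+a_B)/2\le S.
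$$

Combining these estimates with (14),

$$
0\le\ln p_M\le-z+1+10S\le-\frac z2+321+20\sqrt{16z+8\ln A}.
$$

The right side is bounded above and tends to $-\infty$ as $z\to\infty$. Thus both $z$ and $p_M$ are bounded by absolute constants.

**Step 4: reaching level two.** If $r\ge2k$, then

$$
z\ge\Gamma(k)\ge\frac r{2k}\phi(k/r)\ge\frac{\ln2}{2}\sqrt{r/k}.
$$

Hence $r=O(k)$ in all cases. Apply Lemma 5 with $v=1,2,4,\dots$. A bounded number of these intervals covers $(2,p_M]$, so only $O(r)=O(k)$ further pivots exceed two.

In total, at most $r+O(k)$ pivots exceed two. This proves the bound on $\delta_m$, and (5) gives the bound on $\mathcal E_m$. □

### A.4 Sharpness for every envelope

All our examples rely on one observation. Suppose $R$ is upper triangular with

$$
R_{ii}^2=p_i>0,\qquad R_{it}^2\le p_i-p_{i+1}\quad(i<t). \tag{15}
$$

Then $\sum_{j=i}^tR_{jt}^2\le p_i$. The greedy rule therefore selects the columns in their natural order, with pivots $p_i$.

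On a direct sum, the rule interleaves the runs of the summands. Keeping only the first few selected columns preserves their pivots and, by interlacing, does not increase any ordered eigenvalue.

Assume $k=\kappa\ge1$ and put $z=z_k<\infty$. We say that a positive definite matrix has *surplus* $q$ if:

- all its greedy pivots are at least $1/2$;
- $q$ of its eigenvalues are at most $e^{-z}$;
- its other eigenvalues can be assigned to distinct indices $j\in\{2,\dots,r\}$, each eigenvalue being at most the corresponding $\lambda_j$.

**Lemma 6 (Distributing the pivot decrease).** *Let $H_1\ge\dots\ge H_n\ge1$ and $q\ge1$. There are numbers $q/32\ge\theta_1\ge\dots\ge\theta_n>0$ such that*

$$
\Sigma_b:=\sum_{l\ge b}\theta_l\le\frac{H_b}{16},\qquad \sum_b\phi(\theta_b)\ge\frac1{16}\sum_b\phi\bigl(\min\{q,H_b/b\}\bigr).
$$

*Proof.* For $i\ge0$, let $n_i=\#\{b:H_b\ge2^i\}$. Define

$$
32\theta_b=\min\Bigl\{q,\ \sum_{i:\,2^i\le H_b}2^i/n_i\Bigr\}.
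$$

This sequence is nonincreasing. The term with index $i$ occurs for $n_i$ values of $b$, so $32\Sigma_b\le\sum_{2^i\le H_b}2^i\le2H_b$.

For $n_{i+1}<b\le n_i$, inequality (4) gives

$$
\phi(\min\{q,H_b/b\})\le\sqrt{2n_i/b}\;\phi(\min\{q,2^i/n_i\}).
$$

The average of $\sqrt{n_i/b}$ over this range is at most its average over $1\le b\le n_i$, which is at most two. The last factor is constant on the range and at most $\sqrt{32}\,\phi(\theta_b)$. Summing over $i$ proves the claim. □

**Proposition 7 (First condition).** *If $z<\Gamma(k)$ and $k\ge2^{17}$, then some matrix has surplus $q$ with $2^{-18}k\le q\le k$.*

*Proof.* The hypothesis implies $k\le r$. Let $q$ be the largest power of two not exceeding $2^{-17}k$. Put $n=\lfloor(r-1)/q\rfloor$ and $H_b=y_{bq+1}$ for $1\le b\le n$.

The intervals $(bq,(b+1)q]$ cover $[k,r]$. On the $b$th interval, $qY_j/j\le\min\{q,H_b/b\}$. By (4),

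$$
z<\Gamma(k)\le\sqrt{q/k}\sum_b\phi(\min\{q,H_b/b\}).
$$

The numbers from Lemma 6 thus satisfy $\sum_b\phi(\theta_b)\ge17z$. Since $\phi(\theta)\le\frac12\ln^+\theta+\sqrt{\min\{1,\theta\}}$, one of the two cases below holds. In both we use

$$
\tfrac47e^{H_b/4}\le e^{H_b-1}=\lambda_{bq+1}. \tag{16}
$$

A group of $q$ eigenvalues bounded by (16) can be assigned to the indices $(b-1)q+2,\dots,bq+1$.

**Case 1: $\sum_b\ln^+\theta_b\ge z$.** Let $n'=\#\{b:\theta_b\ge1\}$. Let $O$ be a normalized Sylvester–Hadamard matrix of order $q$, so $O$ is orthogonal with entries $\pm q^{-1/2}$.

Let $U$ be block bidiagonal, with $n'+1$ diagonal blocks $I_q$ and superdiagonal blocks $-\sqrt{\theta_b}\,O$. Set $p_i=1/2$ on the last block. Define the earlier values by $p_{i+1}=p_i(1-\theta_b/q)$ for $i$ in block $b\le n'$. Then $R=\operatorname{diag}(\sqrt{p_i})U$ satisfies (15).

For $b\le n'$, the rows in blocks $b,\dots,n'+1$ have squared operator norm at most

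$$
\tfrac12e^{2\Sigma_b}(1+\sqrt{\theta_b})^2\le\tfrac12e^{4\Sigma_b}\le\tfrac12e^{H_b/4}.
$$

This also bounds $\sigma_{(b-1)q+1}(R)^2$. By (16), the first $n'q$ eigenvalues of $R^\top R$ can be assigned as required.

Now consider the $q$-dimensional space of block vectors with $\xi_b=\sqrt{\theta_b}\,O\xi_{b+1}$ for $b\le n'$. On this space,

$$
\|R\xi\|^2=\tfrac12\|\xi_{n'+1}\|^2,\qquad \|\xi\|^2\ge\|\xi_{n'+1}\|^2\prod_{b\le n'}\theta_b\ge e^z\|\xi_{n'+1}\|^2 .
$$

Hence the remaining $q$ eigenvalues are at most $e^{-z}$.

**Case 2: $\sum_b\sqrt{\min\{1,\theta_b\}}\ge16z$.** Put

$$
\epsilon_b=\tfrac18\sqrt{\min\{1,\theta_b\}},\qquad \pi_b=\prod_{l\le b}(1-\epsilon_l),\qquad \xi_b=\sqrt{\epsilon_b\pi_{b-1}},
$$

with $\pi_0=1$. The matrix $I_n-\xi\xi^\top$ has eigenvalues $1,\dots,1,\pi_n$. Its Schur complement after $b$ steps is $I-\xi_{>b}\xi_{>b}^\top/\pi_b$. Its upper Cholesky factor $U$ therefore satisfies

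$$
U_{bb}^2=1-\epsilon_b,\qquad U_{bt}^2=\epsilon_b\epsilon_t\pi_{t-1}/\pi_b\le\epsilon_b^2\quad(t>b).
$$

Set $p_n=1/2$, $p_{b+1}=p_b(1-2\epsilon_b^2)$, and $\Delta_b=p_b/(1-\epsilon_b)$. Then $R=\operatorname{diag}(\sqrt{\Delta_b})U$ satisfies (15). Since $\Delta_b$ is nonincreasing and $\|U\|_2\le1$,

$$
\sigma_b(R)^2\le\Delta_b\le\tfrac47\exp\Bigl(4\sum_{l\ge b}\epsilon_l^2\Bigr)\le\tfrac47e^{H_b/4}.
$$

The smallest singular value satisfies

$$
\sigma_n(R)^2\le\Delta_1\pi_n\le\exp\Bigl(\sum_b(4\epsilon_b^2-\epsilon_b)\Bigr)\le\exp\Bigl(-\tfrac12\sum_b\epsilon_b\Bigr)\le e^{-z}.
$$

The direct sum of $q$ copies of $R^\top R$ thus has surplus $q$. □

The next construction uses real mutually unbiased bases (Cameron & Seidel, 1973; Calderbank et al., 1997). If $\rho=4^i$ with $i\ge1$, there are $\rho/2+1$ orthogonal matrices $O_b$ of order $\rho$ such that every entry of $O_b^\top O_l$ is $\pm\rho^{-1/2}$ whenever $b\ne l$.

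**Proposition 8 (Second condition).** *If $k\le\Lambda(k)$, then some matrix with all pivots at least two has surplus $\lceil k/6\rceil$.*

*Proof.* Define $\omega_0=1$ and $\omega_{b+1}=\exp(6\omega_b+z)$, so that $\omega_{b+1}\ge2\omega_b$.

**One summand.** Let $J\ge1$, and let $\rho\ge2\omega_J$ be a power of four. Since $J\le\rho/2$, we can choose $O_0,\dots,O_J$ as above.

Use blocks of size $\rho$, arranged in the order $J,J-1,\dots,0$. Set $p_i=2$ on block zero, and $p_{i+1}=p_i(1-\omega_b/\rho)$ for $i$ in block $b\ge1$. Let $D_b$ be the diagonal matrix with entries $\sqrt{p_i}$ from block $b$. Then

$$
\|D_b\|_2^2\le\exp\Bigl(2\sum_{l=0}^b\omega_l\Bigr)\le e^{4\omega_b}.
$$

The block matrix

$$
Z_{bl}=\sqrt{\omega_b/\omega_l}\;D_bO_b^\top O_l
$$

has rank $\rho$. Keep its blocks with $l\le b$ and set the others to zero. The resulting matrix $R$ is upper triangular and satisfies (15).

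A squared operator norm is at most the sum of the squared norms of the blocks. Also $\sum_{b\le l}\omega_be^{4\omega_b}\le e^{5\omega_l}$. Therefore

$$
\|Z-R\|_2^2\le\sum_{l=1}^J\frac{e^{5\omega_{l-1}}}{\omega_l}=e^{-z}\sum_{l=0}^{J-1}e^{-\omega_l}\le e^{-z},\qquad \|R\|_2^2\le2e^{5\omega_J}\le e^{6\omega_J}.
$$

So $R^\top R$ has $J\rho$ eigenvalues at most $e^{-z}$, and its other $\rho$ eigenvalues are at most $e^{6\omega_J}$.

**Fitting the envelope.** Put $J_j=(\log^*Y_j-\log^*z-3)_+$ for $j\le r$. We first show that $J_j\ge J\ge1$ implies $Y_j>16\omega_J$.

Let $t_0=1$, $t_{l+1}=e^{t_l}$, and $g=\log^*z$. Then $z\le t_g$ and $16\omega_1\le e^{9+z}\le t_{g+3}$. For $b\ge1$ we have $\ln(16\omega_{b+1})\le16\omega_b$. By induction, $16\omega_J\le t_{g+J+2}<Y_j$, as claimed.

The intervals $[2\rho,8\rho)$, with $\rho$ a power of four, partition the integers $j\ge2$, and $J_1=0$. For each interval containing a positive $J_j$, let $J$ be the largest such value. The claim gives

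$$
\rho>2\omega_J,\qquad 2\rho\le r,\qquad \lambda_{2\rho}=e^{y_{2\rho}-1}\ge e^{6\omega_J}.
$$

Build the summand for $(\rho,J)$, and assign its $\rho$ largest eigenvalues to the indices in $(\rho,2\rho]$. These index sets are disjoint.

Each interval contains $6\rho$ integers, so the direct sum has surplus at least $\frac16\sum_jJ_j=\Lambda(k)/6\ge k/6$. Delete trailing columns from the summands, never touching their first $\rho$ columns, until the surplus is $\lceil k/6\rceil$. □

*Proof of Theorem 1(ii).* If $\kappa<2^{18}$, start with the empty matrix and put $q=0$. Otherwise, Proposition 7 or 8 gives a matrix with surplus $q$, where $2^{-18}\kappa\le q\le\kappa$.

Its $q$ small eigenvalues are at most $\lambda_{r+\kappa}$, so we assign them to the indices $r+1,\dots,r+q$. For every unused $j\in\{2,\dots,r\}$, append the $1\times1$ block $(\lambda_j)$. The resulting matrix $G$ has order $r-1+q\ge m$, all its pivots are at least $1/2$, and $\lambda_j(G)\le\lambda_{j+1}$.

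Let $G_m$ be the Gram matrix of its first $m$ selections, and define

$$
K=G_m\oplus\tau\mathbf 1_{N_m}\mathbf 1_{N_m}^\top,\qquad \tau=\min\{1/2,\lambda_1/N_m\}.
$$

The only new nonzero eigenvalue is $N_m\tau\le\lambda_1$, so $K$ obeys the envelope. The rule selects the columns of $G_m$ first. The remaining corrections are $N_m$ copies of one vector of squared norm $\tau$, orthogonal to the selected span. Hence $\mathcal E_m=(N_m/T)^2\tau$. □

### A.5 Token budgets at an exact level

*Proof of Theorem 2.* The partial sums $\sum_{j\le n}(1-1/\lambda_j)$ are positive exactly for $1\le n\le h$, and $h\ge r\ge1$. Put $\eta=D/h\in(0,1)$. The partial sum at $h+1$ gives $D\le h(1/\lambda_{h+1}-1)$. Therefore

$$
\lambda_{h+1}\le1/(1+\eta)\le1-\eta/2,
$$

and this also holds when $\lambda_{h+1}=0$.

Suppose $n>h$ pivots lie in $(1,1+\eta]$. Inequality (10) with $a=1/5$ gives

$$
0\le\frac{n\eta}{5}+\frac{5h\eta}{4}-\frac{2(n-h)\eta}{5},
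$$

so $n\le9h$.

Next apply Lemma 5 with $v=\eta,2\eta,4\eta,\dots$, as long as $v<1$. Since $\ln(1+v)\ge v\ln2$ in this range, at most $4D/(\eta\ln^22)\le9h$ pivots lie in $(1+\eta,2]$. By Theorem 1(i), only $O(h+\kappa)$ pivots exceed one in total. The upper bound follows from (5).

For the converse, the Schur–Horn theorem gives a real symmetric matrix with eigenvalues $1/\lambda_1,\dots,1/\lambda_h$ and constant diagonal. Let $G$ be its inverse. The last pivot of $G$ is the reciprocal of that diagonal value, which is the harmonic mean of $\lambda_1,\dots,\lambda_h$. All $h$ pivots of $G$ therefore exceed one.

If $\kappa\le r$, this already gives at least $\kappa$ such pivots. If $\kappa>r$, then $\Gamma(\kappa)=0$, so Proposition 8 applies and gives at least $\kappa/6$ such pivots. Thus some family obeying the envelope has at least $\max\{h,\kappa/6\}\ge(h+\kappa)/7$ pivots above one.

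Keep its first $m+1$ selections. Then $N_m=1$ and $\mathcal E_m=\delta_m/T^2>1/T^2$. □

### A.6 Spectral decay

*Proof of Corollary 3.* In this proof, $\asymp$ hides absolute constants. Write $\lambda_j=e^{-f(j)}$, where $f'(x)=\beta x^{\alpha-1}$. On $[1,2m]$,

$$
L/(2m)\le f'(x)\le2L/x.
$$

Take any integer $r\in[m/2,m]$ and set $s=\lambda_{r+1}$. For $j\le r$,

$$
(r+1-j)L/(2m)\le y_j-1\le2L\ln(2m/j).
$$

Put $u=kL/m$ and suppose $2\le u\le L/8$. Then $2\le k\le r/4$ and $z_k\asymp u$. For all $j\le r$ we have $kY_j/j\le5u(m/j)^2$. For $r/4\le j\le r/2$ we have $kY_j/j\ge u/4$. Since $\sum_{j\le m}\ln(m/j)\le m$, these bounds give

$$
\Gamma(k)\asymp(L/u)\ln u.
$$

The first condition in (3) therefore ceases to hold at $u\asymp\sqrt{L\ln L}$.

For $u\ge\sqrt L$ and large $L$, we have $z_k\ge2\ln L$. Only indices with $y_j>L^2$ then contribute to $\Lambda(k)$. They satisfy $j\le2me^{-L/3}$, and each contributes at most $y_j\le3L\ln(2m/j)$. Hence

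$$
\Lambda(k)\le6mLe^{-L/3}(1+L/3)<m/L<k.
$$

It follows that $\kappa\asymp\Delta:=m\sqrt{\ln L/L}$, uniformly in $r\in[m/2,m]$. For large $L$, the number $\Delta\ge\sqrt{L\ln L}$ is large and $\Delta/m$ is small.

Apply Theorem 1(i) with $r=m-\lceil C'\Delta\rceil$, and Theorem 1(ii) with $r=m-\lfloor c'\Delta\rfloor$, for suitable absolute constants $C',c'>0$. In both cases,

$$
\ln(s/\lambda_m)\asymp\Delta L/m=\sqrt{L\ln L}.
$$

The factors $2$ and $1/2$ are absorbed into the exponent. Since $\lambda_1=1$, the corollary follows. □
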